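# The Spectrum of a Single Graphlet

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphlet spectrum describes a graph through the relative positions of small subgraphs taken from a library, which the user has to supply. We ask how small this library can be if the spectrum is to determine the graph. For almost all simple graphs on $n$ vertices the answer is one graphlet. For every $\varepsilon>0$ we give an explicit connected graphlet on at most $(2+\varepsilon)\log n/\log\log n$ vertices whose exact, untruncated spectrum, formed with the non-induced subgraph indicator, determines almost every graph up to isomorphism. The constant 2 is optimal. For libraries of $n^{\alpha}$ graphlets, with $0<\alpha<1$ fixed, the optimal constant is $2-2\alpha$.

## 1. Introduction

Kondor, Shervashidze and Borgwardt (2009) introduced the graphlet spectrum in order to record how the copies of small subgraphs lie relative to one another. Their construction starts from a library of graphlets, which they chose by hand, and they pointed to this choice as a difficulty of the method. It is then natural to ask how many graphlets are really needed.

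Plain subgraph counts are known to determine almost every graph when enough of them are used. Müller (1976) used all subgraphs on about $n/2$ vertices. Farhadian (2018) lowered the size to $3\log_2 n$, and Demidovich et al. (2023) to $2\log_2 n+11$. Lu (2026) uses the homomorphism counts of polynomially many caterpillars on $O(\sqrt{n\log n})$ vertices. Large families are unavoidable here, since a graph carries about $n^2/2$ bits and the count of a $k$-vertex graphlet carries $O(k\log n)$. On the algebraic side, Bellante et al. (2025) increase the power of the skew spectrum (Kondor & Borgwardt, 2008) by passing to correlations of higher order.

In this paper we show that the second order correlations of one fixed graphlet determine almost every graph, and we find the asymptotically smallest size of such a graphlet. The subgraphs involved have $o(\log n)$ vertices, fewer than in any of the counting results above. We also determine the rate at which a larger library can be exchanged for smaller graphlets.

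## 2. Spectra and overlaps

Throughout, $G$ and $H$ are simple undirected graphs on $[n]=\{1,\dots,n\}$, without vertex or edge attributes. A property holds for **almost every** graph if its probability tends to 1 for uniformly random $G$. We assume that $n$ is large in terms of all constants, and write $(n)_v=n(n-1)\cdots(n-v+1)$ and
$$\Lambda=\log n/\log\log n .$$
We often use that $2^{O(\Lambda)}=n^{o(1)}$, while $(c\Lambda)^{c'\Lambda}=n^{c'+o(1)}$ for constants $c,c'>0$.

### 2.1. The graphlet spectrum

A **pattern** $F$ is a set of edges on $[n]$. It has $|F|$ edges, and the set $V(F)$ of their endpoints has size $v(F)$. Its **density** $\tau_G(F)$ is the probability that $\sigma F\subseteq G$ for uniformly random $\sigma\in\mathbb S_n$.

A **library** is a list $g_1,\dots,g_m$ of graphs on $k$ vertices, called **graphlets**, which we draw on $n,n-1,\dots,n-k+1$. Let $f_i(\sigma)$ be 1 if $\sigma g_i\subseteq G$ and 0 otherwise. The **graphlet spectrum** of $G$ (Kondor et al., 2009) consists of the matrices
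$$\widehat q_{i,j}(\lambda)=\widehat f_i(\lambda)^\dagger\,\widehat f_j(\lambda),\qquad \widehat f_i(\lambda)=\sum_{\sigma\in\mathbb S_n}f_i(\sigma)\rho_\lambda(\sigma),$$
where $j\le i$ and $\rho_\lambda$ runs over the irreducible unitary representations of $\mathbb S_n$.

**Proposition 1** *Two graphs $G$ and $H$ have the same spectrum if and only if $\tau_G(F)=\tau_H(F)$ whenever $F$ is the union of a copy of some $g_i$ and a copy of some $g_j$.*

**Proof.** By unitarity,
$$\widehat q_{i,j}(\lambda)=\sum_{\sigma,\nu}f_i(\sigma)f_j(\sigma\nu)\rho_\lambda(\nu)=n!\sum_{\nu}\tau_G(g_i\cup\nu g_j)\,\rho_\lambda(\nu).$$
The Fourier transform is invertible, and every union of two copies is isomorphic to some $g_i\cup\nu g_j$ with $j\le i$. ■

### 2.2. Identifying libraries

**Definition 1** *A library **identifies** $G$ if every graph on $[n]$ with the same spectrum is isomorphic to $G$.*

Our two results are as follows. The libraries in them depend on $n$, but not on $G$.

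**Theorem 1** *Fix $\varepsilon>0$. There is a connected graphlet on at most $(2+\varepsilon)\Lambda$ vertices that by itself identifies almost every graph. Any graphlet on at most $(2-\varepsilon)\Lambda$ vertices identifies only a fraction $o(1)$ of all graphs.*

**Theorem 2** *Fix $0<\alpha<1$ and $\varepsilon>0$. There is a library of at most $n^\alpha$ graphlets on at most $(2-2\alpha+\varepsilon)\Lambda$ vertices that identifies almost every graph. Any library of at most $n^\alpha$ graphlets on at most $(2-2\alpha-\varepsilon)\Lambda$ vertices identifies only a fraction $o(1)$ of all graphs.*

The negative statements follow by counting.

**Proposition 2** *Fix $0\le\alpha<1$ and $\varepsilon>0$. If $m\le n^\alpha$ and $k\le(2-2\alpha-\varepsilon)\Lambda$, then the library identifies at most $2^{o(n^2)}$ graphs.*

**Proof.** The density of a union depends only on $i$, $j$ and the partial matching that records which vertices of the two copies coincide. There are $\sum_l\binom kl^2l!\le 2^kk!$ such matchings. So the spectrum is determined by at most $m^22^kk!\le n^{2-\varepsilon+o(1)}$ densities, each with at most $n^{2k}+1$ possible values. Hence there are $2^{o(n^2)}$ spectra, and each belongs to at most $n!$ identified graphs. ■

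### 2.3. The method and its sources

The main new step is in Section 3. There we build a graphlet whose self-overlaps reveal the signed counts of a large class of patterns, to any inverse polynomial accuracy. Section 4 shows that rooted versions of these counts give the $n$ vertices linearly independent coordinate vectors. Section 5 recovers the graph from the associated Gram matrices.

Several tools are borrowed. Signed counts come from the orthogonal decomposition of Janson (1994). Large families of subgraphs serve as vertex signatures in graph matching (Barak et al., 2019; Mao et al., 2023). Turning equal Gram matrices into an orthogonal similarity, and then into a permutation, is the strategy of Wang and Xu (2006) and of Lu (2026), whose argument is the closest to our Section 5. We also use the trace method (Füredi & Komlós, 1981). A counting step like our last one appears in Chen (2026).

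## 3. The graphlet

Fix an integer $r\ge40$. A **star** will always be a copy of $K_{1,r}$. Put
$$s=\lceil\Lambda/(r-11)\rceil,\qquad t=2s,\qquad R=\lfloor(\log\log n)^{1/3}\rfloor,\qquad L=2^{\binom R2}.$$

**Definition 2** *The graphlet $g$ consists of*

1. *$t$ disjoint stars with centers $c_1,\dots,c_t$;*
2. *further vertices $c'_1,\dots,c'_t$ and the path $c_1c_1'c_2c_2'\dots c_tc'_t$;*
3. *$2L-1$ further disjoint blocks of $R$ vertices each: $L$ **variants**, one for each graph on $\{1,\dots,R\}$, and $L-1$ complete graphs called **absorbers**;*
4. *all edges from $c'_t$ to the blocks.*

This graphlet is connected. The blocks account for only $(\log n)^{o(1)}$ vertices and edges. So the numbers of vertices and of edges of $g$ are both
$$\Big(\frac{2(r+2)}{r-11}+o(1)\Big)\Lambda\le3\Lambda .$$
The coefficient tends to 2 as $r$ grows. For Theorem 1 it therefore remains to show that $g$ identifies almost every graph.

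### 3.1. Signed counts

Let $A_e\in\{0,1\}$ indicate whether $e$ is an edge of $G$. Put $\chi_e=2A_e-1$ and $\chi_F=\prod_{e\in F}\chi_e$. The **signed count** of $F$ is
$$z_G(F)=n^{v(F)/2}\,\mathbb E_\sigma\,\chi_{\sigma F}.$$

**Proposition 3** *Fix a positive integer $c$ and put $C=2c+1$. Almost every $G$ satisfies $|z_G(F)|\le n^C$ for all patterns with at most $c\Lambda$ edges.*

**Proof.** The $\chi_F$ are orthonormal. So for $v=v(F)\le2c\Lambda$ we have
$$\mathbb E\,z_G(F)^2=n^v\,|\mathrm{Aut}\,F|/(n)_v\le2\,v!\le n^{2c+o(1)}.$$
Up to isomorphism there are at most $n^{2c+o(1)}$ such patterns. Markov's inequality and a union bound finish the proof. ■

We call $G$ **moderate** if it has this property with $c=12$.

### 3.2. Reading signed counts off the spectrum

A signed count is an alternating sum over all subpatterns, but a union of two copies of $g$ must contain every edge of both. We get around this by moving edges rather than deleting them.

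**Example 1** *Let the graphlet be a single edge. Two copies can form a path $F$ of length two, or a pair $F'$ of disjoint edges. Substituting $A_e=(1+\chi_e)/2$ gives*
$$4n^{3/2}\big(\tau_G(F)-\tau_G(F')\big)=z_G(F)-n^{-1/2}z_G(F').$$
*The unwanted term is damped because $F'$ has an extra vertex.*

The stars of $g$ allow us to do this on a large scale. The blocks allow us to evaluate the unwanted terms in turn.

**Definition 3** *A pattern $F$ has **defect at most $j$** if it has at most $j$ vertices of degree one and its edges can be partitioned as $F_1\cup F_2\cup Q$, where $|Q|\le j$ and each $F_i$ is a vertex-disjoint union of at most $t$ stars.*

The sets $V(F_1)$ and $V(F_2)$ may overlap arbitrarily. For fixed $j$, such a pattern has at most $2rt+j\le6\Lambda$ edges.

**Proposition 4** *Fix positive integers $j$ and $J$. If $G$ and $H$ are moderate and have the same spectrum with respect to $g$, then $|z_G(F)-z_H(F)|\le n^{-J}$ for every $F$ of defect at most $j$.*

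**Proof.** *Step 1: preparing the partition.* Transfer to $Q$ every star that has a leaf of degree one in $F$. Then transfer to $Q$ every star of $F_1$ that meets the resulting set $V(Q)$. Since the stars of $F_1$ are disjoint, we now have $V(Q)\cap V(F_1)=\emptyset$. Every leaf of a remaining star has degree at least two in $F$. Also $|Q|$ is bounded in terms of $j$ and $r$, so $v(Q)\le R$.

For each edge $e\in F_1\cup F_2$ reserve a new vertex $w_e$. Let $e^*$ join $w_e$ to the center of the star containing $e$. To **move** a set $Z\subseteq F_1\cup F_2$ is to replace it by $Z^*=\{e^*:e\in Z\}$. Vertices other than the $w_e$ and those of $F$ are called **auxiliary**.

*Step 2: placing two copies of $g$.* Let $Z\subseteq F_1\cup F_2$ and $Q'\subseteq Q$. All the auxiliary vertices below are chosen independently of $Z$ and $Q'$.

The second copy of $g$ uses the stars of $F_2$, with $Z$ moved, as some of its stars. All its other vertices are auxiliary.

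The first copy likewise uses the stars of $F_1$, with $Z$ moved. Extend $V(Q)$ by unused auxiliary vertices to a numbered set of size $R$, and place on it the variant whose edge set is $Q'$. Place the other $L-1$ variants on the $L-1$ absorbers of the second copy. Put all remaining vertices on unused auxiliary vertices. This placement is injective because $V(Q)\cap V(F_1)=\emptyset$.

The absorbed variants add no edges to the union, and the neighborhood of $c'_t$ does not depend on which variant goes where. Hence the union of the two copies is
$$\big((F_1\cup F_2)\setminus Z\big)\cup Z^*\cup Q'\cup\Gamma, \tag{1}$$
where $\Gamma$ is independent of $Z$ and $Q'$, and $|\Gamma|\le6\Lambda$. Every edge of $\Gamma$ has an auxiliary endpoint. In $\Gamma$, each auxiliary vertex has at most $v(Q)+2$ neighbors that are not auxiliary.

*Step 3: an identity.* Consider the polynomial
$$\chi_Q\prod_{e\in F_1\cup F_2}(\chi_e-\chi_{e^*})\prod_{e\in\Gamma}(1+\chi_e)=\prod_{e\in Q}(2A_e-1)\prod_{e\in F_1\cup F_2}2(A_e-A_{e^*})\prod_{e\in\Gamma}2A_e .$$
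The monomials on the right are the indicators of the patterns (1). By Proposition 1, the average of the polynomial over all relabelings is the same for $G$ and $H$.

The monomials on the left correspond to the patterns $F_{Z,\Gamma'}=(F\setminus Z)\cup Z^*\cup\Gamma'$ with $\Gamma'\subseteq\Gamma$. Writing $i(Z,\Gamma')=v(F_{Z,\Gamma'})-v(F)$, we obtain
$$\sum_{Z,\Gamma'}(-1)^{|Z|}\,n^{-i(Z,\Gamma')/2}\big(z_G(F_{Z,\Gamma'})-z_H(F_{Z,\Gamma'})\big)=0. \tag{2}$$
There are $n^{o(1)}$ terms, and their patterns have at most $12\Lambda$ edges.

Moving $Z$ creates $|Z|$ vertices. A vertex of $F$ disappears only if all its edges lie in $Z$ and have it as their leaf. Such a vertex has degree at least two, so at most $|Z|/2$ vertices disappear. Therefore
$$i(Z,\Gamma')\ge|Z|/2+\#\{\text{auxiliary vertices in }V(\Gamma')\}. \tag{3}$$
In particular $i\ge1$, except in the term $Z=\Gamma'=\emptyset$, which is $z_G(F)-z_H(F)$.

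*Step 4: iteration.* Put $i_0=2(C+J+1)$. If $i(Z,\Gamma')\le i_0$, then (3) gives $|Z|\le2i_0$ and $|\Gamma'|\le i_0^2+i_0(v(Q)+2)$. Moving edges keeps the stars within each $F_i$ disjoint, and only boundedly many degrees change. So $F_{Z,\Gamma'}$ has defect at most some $j'$ that depends only on $j$, $r$ and $i_0$.

Let $\omega_j$ be the largest value of $|z_G(F)-z_H(F)|$ over patterns of defect at most $j$. We bound the terms of (2) with $i>i_0$ by moderateness, and get
$$\omega_j\le n^{-1/3}\omega_{j'}+n^{-J-1}.$$
Apply this inequality $3(C+J+1)$ times, and bound the last $\omega$ by $2n^C$. All the defects encountered are constants, so Step 1 remains valid. The result is $\omega_j\le4n^{-J-1}\le n^{-J}$. ■

## 4. Coordinates for the vertices

We next construct slightly more than $n$ rooted graphs, each small enough that two of them can be assembled from the stars of two copies of $g$.

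### 4.1. Arms

Take vertices $a_i,b_i$ for $i\in\mathbb Z_s$. Join $a_i$ to $b_i,b_{i+1},\dots,b_{i+7}$, and add any $(r-8)$-regular bipartite multigraph between the $a$'s and the $b$'s. Subdivide every edge once. Finally add a **root** adjacent to $a_1,\dots,a_{2r}$. We call the result an **arm**. It has $p=s(r+2)$ non-root vertices. Its edges away from the root form $s$ disjoint stars centered at the $a_i$ and $s$ disjoint stars centered at the $b_i$.

**Proposition 5** *For $\delta=1/r$ there is a family $\mathcal B$ of $D=\lceil n^{1+\delta}\rceil$ arms with the following properties.*

A1 *Its members are pairwise non-isomorphic and have equally many edges. Their degrees lie between 2 and a constant $d$, and they stay connected when the root is deleted.*

A2 *For every $B\in\mathcal B$ and every set $W$ of at most six non-root vertices of $B$, there is a connected set $T$ of non-root vertices, disjoint from $W$, with the following property. If a copy of some $B'\in\mathcal B$ contains all the edges meeting $T$ in a copy of $B$, then $B'=B$ and the two copies have the same root.*

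**Proof.** By matching half-edges, there are at least $((r-8)s)!/(r-8)!^{2s}$ choices of the multigraph. The set of all $a_i$ and $b_i$ can be recognized from the degrees, so at most $(2s)!$ choices give any one isomorphism class. The number of classes is therefore at least
$$s^{(r-10)s}\,2^{-O(s)}=n^{1+1/(r-11)-o(1)}.$$
Call two arms close if one becomes isomorphic to the other after replacing at most $c_0=6(r+2)(r+1)$ edges. Each class is close to $\Lambda^{O(1)}$ classes. Greedy selection thus gives $D$ arms, no two of which are close.

Divide the non-root vertices into $s$ groups. Group $i$ consists of $a_i$, $b_i$ and the subdivision vertices adjacent to $a_i$. Each group is connected and is adjacent to the next seven in cyclic order. This completes A1, and shows that the union $T$ of the groups avoiding $W$ is connected.

At most $c_0$ edges of $B$ miss $T$, so in A2 the arm $B'$ is close to $B$ and hence equal to it. The root of $B$ has at least $2r-6>r+1$ neighbors in $T$. Only the root of the other copy can have so large a degree. ■

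### 4.2. Linear independence

Let $X$ be the $n\times D$ matrix with entries
$$x_v(B)=n^{-p/2}\sum_\phi\chi_{\phi(B)},$$
where $\phi$ runs over the injections $V(B)\to[n]$ that send the root to $v$. In this subsection we use only A1, A2, $p=O(\Lambda)$ and $D=\lceil n^{1+\delta}\rceil$ with $0<\delta<1$ fixed.

Fix $h$, and consider pairs $(v_1,B_1),\dots,(v_h,B_h)$. A **configuration** is a choice of corresponding injections $\phi_1,\dots,\phi_h$ that together cover every edge an even number of times. For random $G$, the expectation $\mathbb E\prod_ix_{v_i}(B_i)$ is $n^{-hp/2}$ times the number of configurations.

A **slot** is a pair consisting of an index $i$ and a non-root vertex of $B_i$. It is **light** if its image is not among $v_1,\dots,v_h$ and is shared with exactly one other slot, its **partner**. Otherwise it is **heavy**.

**Proposition 6** *The number of configurations with at least $\kappa_0$ heavy slots is at most $n^{hp/2-\kappa_0/7+o(1)}$. If $\ell$ of the pairs $(v_i,B_i)$ occur exactly once in the list, then*
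$$0\le\mathbb E\prod_{i=1}^hx_{v_i}(B_i)\le n^{-\ell+o(1)}.$$
*Both bounds are uniform in the choice of the pairs.*

**Proof.** Consider configurations with exactly $\kappa$ heavy slots. The **shape** of a configuration records which slots have equal images and which are sent to each $v_i$. By evenness, an image outside $\{v_1,\dots,v_h\}$ belongs to at least two slots. So there are at most $(hp-\kappa)/2+\kappa/3$ such images, and each shape arises from at most $n^{hp/2-\kappa/6}$ configurations.

We now count shapes. The heavy slots can be chosen in at most $2^{hp}$ ways, and their coincidences in at most $(hp+h)^\kappa$ ways. Deleting them and the roots from $B_1,\dots,B_h$ leaves at most $d(\kappa+h)$ components, all made of light slots.

Suppose a light slot of copy $i$ has its partner in copy $i'$. By evenness, every edge at that slot also lies in copy $i'$. Hence adjacent light slots have adjacent partners in the same copy. The partners of a component are therefore specified by at most $hp$ choices for its first slot and $d$ choices for each further slot. Altogether the number of shapes is at most
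$$(2d)^{hp}(hp+h)^{\kappa+d(\kappa+h)}=n^{o(1)}\Lambda^{O(\kappa)}.$$
Summing over $\kappa\ge\kappa_0$ proves the first bound.

Next suppose that copy $i$ has at most six heavy slots. Then A2 provides a connected set $T$ of light slots. By the previous paragraph, a single other copy $i'$ contains all the edges meeting $T$. By A2, $(v_{i'},B_{i'})=(v_i,B_i)$. Thus each pair that occurs only once forces seven heavy slots, and the second bound follows with $\kappa_0=7\ell$. ■

**Proposition 7** *For almost every $G$, all eigenvalues of $XX^\top$ are at least 1.*

**Proof.** The diagonal entry $\xi_v=\sum_Bx_v(B)^2$ has mean at least $D(n-1)_p/n^p\ge3D/4$.

For $B\ne B'$, the covariance of $x_v(B)^2$ and $x_v(B')^2$ is $n^{-2p}$ times the number of configurations for $(v,B),(v,B),(v,B'),(v,B')$ in which the first two copies have different edge sets. Such a configuration has a heavy slot. Otherwise, by the connectivity in A1, all edges of the first copy would lie in one other copy. These two copies would then be equal, and since $B\not\cong B'$ the other would be the second. Proposition 6 now gives
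$$\operatorname{Var}\xi_v\le Dn^{o(1)}+D^2n^{-1/7+o(1)}=D^2n^{-1/7+o(1)}.$$

The hypercontractive inequality (Bonami, 1970) states that $\|f\|_q\le(q-1)^{(\deg f)/2}\|f\|_2$ for $q\ge2$ and any polynomial $f$ in independent uniform signs. Here $\deg\xi_v=O(\Lambda)$. Taking $q=20$ gives $\Pr(\xi_v<D/2)\le n^{-10/7+o(1)}$. So for almost every $G$, all diagonal entries are at least $D/2$.

Let $\Omega$ be the off-diagonal part of $XX^\top$, and now fix an even $q>4/\delta$. Then
$$\operatorname{tr}\Omega^q=\sum\ \prod_{i\in\mathbb Z_q}x_{v_i}(B_i)\,x_{v_{i+1}}(B_i),$$
summed over all $B_i\in\mathcal B$ and all $v_i\in[n]$ with $v_i\ne v_{i+1}$.

The distinct pairs $(v,B)$ in a term are the edges of a connected bipartite graph. Suppose it has $N$ edges, of which $\ell$ occur exactly once, and has $\gamma$ nodes in $\mathcal B$. Then $N\le q+\ell/2$. Every node in $\mathcal B$ has degree at least two, so $\gamma\le N/2$. Since $n\le D\le n^2$, the number of terms with a given pattern of equalities among the indices is at most
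$$n^{N+1-\gamma}D^\gamma\le n(nD)^{N/2}\le n^{1+\ell}(nD)^{q/2}.$$
There are $O(1)$ such patterns. By Proposition 6, $\mathbb E\operatorname{tr}\Omega^q\le n^{1+o(1)}(nD)^{q/2}$. Hence for almost every $G$ the operator norm satisfies $\|\Omega\|\le n^{2/q}\sqrt{nD}=o(D)$, and the proposition follows. ■

## 5. Reconstruction

Let $S$ be the matrix with zero diagonal and off-diagonal entries $\chi_{uv}$. Define
$$y_1(v)=\sum_w\chi_{vw},\qquad y_2(v)=\sum_{w,w'}\chi_{vw}\chi_{ww'},\qquad y_3(v)=\sum_{w,w'}\chi_{vw}\chi_{ww'}\chi_{w'v},$$
where $v,w,w'$ are distinct, and let $Y_i=\operatorname{diag}(y_i)$. We write $X',S',Y_i',y_i'$ for the same objects computed from $H$, and $\mathbf 1$ for the all-ones vector.

**Proposition 8** *Let $G$ and $H$ be moderate and have the same spectrum. Then $\|X^\top\mathbf 1-X'^\top\mathbf 1\|\le n^{-6}$, and*
$$\|X^\top MX-X'^\top M'X'\|\le n^{-6}\qquad\text{for }M\in\{I,S,Y_1,Y_2,Y_3\}.$$

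**Proof.** Since $D\le n^2$, it suffices to bound the difference in each entry by $n^{-8}$. The entry $\sum_vx_v(B)$ is $z_G(B)$ times a factor that is at most $\sqrt n$ and independent of $G$. An arm has bounded defect, so Proposition 4 gives the first claim.

For each $M$ there is a graph $P$ on at most three vertices, with two possibly equal marked vertices, such that $M_{uv}$ is the sum of $\chi_{\phi(P)}$ over the injections sending the marks to $u$ and $v$. The $(B,B')$ entry of $X^\top MX$ is thus a sum over maps from the disjoint union of $B$, $P$ and $B'$ to $[n]$. These maps are injective on each of the three parts and identify the two roots with the two marks.

Group the maps by their partition $\theta$ into fibers. There are at most $(2p+5)^{2p+5}\le n^4$ partitions. Let $F_\theta$ consist of the edges of odd multiplicity in the quotient by $\theta$. It has at most $6\Lambda$ edges, and
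$$[X^\top MX]_{B,B'}=\sum_\theta n^{-p}\,(n)_{|\theta|}\,n^{-v(F_\theta)/2}\,z_G(F_\theta). \tag{4}$$

Say that a class of $\theta$ **survives** if it lies in $V(F_\theta)$. Every singleton class keeps all its edges and survives. Let $\beta$ be the number of surviving classes that are not singletons. A class of size $l$ contributes at most $l/2$ to $|\theta|-v(F_\theta)/2$, and each of these $\beta$ classes contributes at most $(l-1)/2$. So the coefficient in (4) is at most $n^{3-\beta/2}$. By moderateness, the terms with $\beta>2C+32$ total at most $n^{-9}$ in absolute value, for each of $G$ and $H$.

In the other terms $F_\theta$ has bounded defect, as we now check. Call a star of $B$ or $B'$ **intact** if all its vertices are singleton classes. Let $F_1$ consist of the intact $a$-stars of $B$ and the intact $b$-stars of $B'$, and let $F_2$ consist of the other intact stars. Each $F_i$ is a vertex-disjoint union of at most $t$ stars in $F_\theta$.

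Every remaining edge of $F_\theta$ comes from $P$, is incident to a root, or is incident to the surviving center of a star that is not intact. Such a star meets one of the $\beta$ classes. Indeed, either its center lies in one, or the center is a singleton, in which case all its leaves survive and one of them is not a singleton. Each class meets at most four stars, so there are at most $4\beta$ such stars. Thus the number of remaining edges is bounded. Also $F_\theta$ has at most $\beta+3$ vertices of degree one, because arms have none.

Proposition 4 with $J=16$ now shows that these terms differ between $G$ and $H$ by at most $n^{-9}$ in total. The entries therefore differ by at most $3n^{-9}\le n^{-8}$. ■

**Proposition 9** *For almost every $G$, the $n$ triples $y(v)=(y_1(v),y_2(v),y_3(v))$ are distinct.*

**Proof.** Fix $u\ne v$ and expose the edges meeting $\{u,v\}$. The event $y_1(u)=y_1(v)$ has probability $O(n^{-1/2})$. Among the other vertices, let $V_1$ consist of those adjacent to $u$ but not $v$, and $V_2$ of those adjacent to both. Except with exponentially small probability, both sets have size at least $n/5$.

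The differences $y_2(u)-y_2(v)$ and $y_3(u)-y_3(v)$ are affine functions of the unexposed signs. A pair inside $V_1$ has coefficients 4 and 0 in them. A pair between $V_1$ and $V_2$ has coefficients 2 and 4. Expose all the other signs. For both differences to vanish, two independent sums of $\Theta(n^2)$ signs must take prescribed values, which has probability $O(n^{-2})$. Hence $\Pr(y(u)=y(v))=O(n^{-5/2})$, and a union bound applies. ■

**Proof of Theorem 1.** Call a graph **typical** if it is moderate and satisfies the conclusions of Propositions 7 and 9. This property is invariant under isomorphism and holds for almost every graph. We first show that typical graphs $G$ and $H$ with the same spectrum are isomorphic.

The right inverse $X^+=X^\top(XX^\top)^{-1}$ has norm at most 1. Put $U=X'X^+$. Multiplying the estimates of Proposition 8 by $X^+$ and its transpose gives
$$\|M-U^\top M'U\|\le n^{-6},\qquad\|\mathbf 1-U^\top\mathbf 1\|\le n^{-6}. \tag{5}$$
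By the case $M=I$ and the polar decomposition, $\|U-O\|\le n^{-6}$ for some orthogonal matrix $O$. Since $\|M'\|\le n^2$, it follows that $\|OM-M'O\|\le4n^{-4}$ for all five choices of $M$.

For $M=Y_i$ this gives
$$|O_{wv}|\cdot|y_i(v)-y'_i(w)|\le4n^{-4}.$$
The $y_i$ are integers, so $|O_{wv}|\le4n^{-4}$ unless $y(v)=y'(w)$. By Proposition 9, each row and each column of $O$ has at most one larger entry. The columns are unit vectors, so $\|O-\Pi\|\le4n^{-3}$ for a signed permutation matrix $\Pi$. The second inequality in (5) makes all its signs positive. The case $M=S$ then gives $\|S-\Pi^\top S'\Pi\|<1$. Both matrices have integer entries, so they are equal, and $G\cong H$.

It remains to allow $H$ to be arbitrary. Let $N_0=2^{\binom n2}/n!$. There are $(1+o(1))N_0$ isomorphism classes of graphs on $n$ vertices (Harary & Palmer, 1973, Chapter 9). Each class has at most $n!$ members, so at least $(1-o(1))N_0$ classes are typical, and only $o(N_0)$ are not.

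A typical class that is not identified shares its spectrum with an atypical class. Distinct typical classes have distinct spectra, so this happens to only $o(N_0)$ of them. These contain $o(2^{\binom n2})$ graphs. Thus $g$ identifies almost every graph, and Proposition 2 supplies the converse. ■

## 6. Larger libraries

With many graphlets available, part of the variety of the arms can be supplied by the library. We store it in edges between the centers of the stars, where it costs no vertices.

**Proof of Theorem 2.** The negative statement is Proposition 2. For the positive one it suffices to construct a library of size $n^{\alpha+o(1)}$, since we may then decrease $\alpha$ slightly. Keep $r$ and $R$ as before, but put $s=\lceil(1-\alpha)\Lambda/(r-11)\rceil$ and $t=2s$.

*The library.* Take $\Delta$ disjoint subsets of $\{1,\dots,s\}$ of size $\lfloor s/\Delta\rfloor$, and put a perfect matching between every two of them. This gives $\lfloor s/\Delta\rfloor!^{\binom\Delta2}$ graphs, all with equally many edges and with degrees below $\Delta$. For a large constant $\Delta$ we can choose a family $\mathcal K$ of $\lceil n^\alpha\rceil$ of them.

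A graphlet in the library is obtained from $t$ disjoint stars and $2R$ isolated vertices. On the first $s$ centers we draw any subgraph of a member of $\mathcal K$, and then we add at most $R$ arbitrary edges. Thus
$$k=\Big(\frac{2(1-\alpha)(r+1)}{r-11}+o(1)\Big)\Lambda,\qquad m\le|\mathcal K|\,2^{\Delta s}k^{2R}=n^{\alpha+o(1)},$$
and $k\le(2-2\alpha+\varepsilon)\Lambda$ for large $r$.

We change two definitions. Moderateness now uses $c=12+\Delta$. In Definition 3 the partition becomes $F_1\cup F_2\cup K_1\cup K_2\cup Q$, where $K_i$ joins centers of stars of $F_i$ and is isomorphic to a subgraph of a member of $\mathcal K$. Every pattern in the earlier proofs gains at most $\Delta s\le\Delta\Lambda$ edges, so moderateness still applies to it. Three propositions have to be rechecked.

*Proposition 4.* In Step 1, transfer to $Q$ only the stars of each $F_i$ that have a leaf of degree one, together with the edges of $K_i$ at their centers. Then $|Q|$ is bounded, so $|Q|\le R$. In Step 2, complete each $F_i$ to $t$ stars by adding fixed disjoint stars on auxiliary vertices, and let $\Gamma$ consist of the added stars.

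Let $Z\subseteq F_1\cup F_2$ and $Q'\subseteq Q\cup K_1\cup K_2$, and move $Z$. The completed $F_1$ together with $Q'\cap(K_1\cup Q)$ is a copy of a graphlet in the library. So is the completed $F_2$ together with $Q'\cap K_2$. Their union is (1). Step 3 therefore holds with $Q\cup K_1\cup K_2$ in place of $Q$. Step 4 is unchanged, because $F_{Z,\Gamma'}$ retains $K_1$ and $K_2$ on the same centers.

*Proposition 5.* In each arm, draw a member of $\mathcal K$ on $a_1,\dots,a_s$ without subdividing it, and join the root to $a_1,\dots,a_{2(r+\Delta)}$. Naming the centers determines both the multigraph and the member of $\mathcal K$. So the number of isomorphism classes is at least
$$|\mathcal K|\,s^{(r-10)s}\,2^{-O(s)}=n^{1+(1-\alpha)/(r-11)-o(1)}.$$
Non-root degrees are at most $r+\Delta$, while the root has at least $2(r+\Delta)-6$ neighbors in $T$. The same proof gives A1 and A2, with $c_0=6(r+2)(r+\Delta)$ and $\delta=(1-\alpha)/r$.

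*Proposition 8.* Only the defect of $F_\theta$ needs attention. Let $K_1$ and $K_2$ consist of the edges of $B$ and $B'$, respectively, that join the centers of two intact $a$-stars. By our choice of $F_1$ and $F_2$, each $K_i$ lies on centers of $F_i$. As before, every remaining edge comes from $P$, is incident to a root, or is incident to the surviving center of a star that is not intact. So the defect is again bounded.

Propositions 6, 7 and 9 and the argument concluding Section 5 now apply as they stand. ■

## 7. Discussion

The spectrum of $m$ graphlets on $k$ vertices has $m^2k!\,2^{O(k)}$ entries, and Proposition 2 rests only on the fact that about $n^2$ entries are needed to describe a graph. We have shown that suitable libraries need only $n^{2+\varepsilon}$ entries, whether they contain one graphlet or $n^\alpha$ of them. For almost all graphs, the relative positions of a single graphlet thus do a job that would take at least $n^{2-o(1)}$ plain counts of graphlets of that size.

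These are asymptotic statements about information. They use exact values and all Fourier components, and they do not address the cost of computing the spectrum, the small graphlets used in practice, or sparse graphs such as molecules.

Two questions seem natural. The counting bound also holds for the induced indicator of Kondor et al. (2009), but our construction lays the edges of one copy over non-edges of the other, and we do not know the threshold in the induced case. We also do not know whether the blocks of Definition 2 can be dispensed with, or whether a path or a random graphlet of the same size identifies almost every graph.
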